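# A Tight Quota Threshold for Bi-Criteria Fair Max-Min Diversification in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $\mathbb R^D$ divided into $m$ groups, and quotas $k_1,\dots,k_m$, fair Max-Min diversification asks for $k_i$ points from each group $i$ whose minimum pairwise distance is as large as possible. For constant $D$ and $m$, Addanki, McGregor, Meliou and Moumoulidou [ICDT 2022] gave a $(1+\epsilon)$-approximation that returns $(1-\epsilon)k_i$ points per group. We determine how far this guarantee extends when $m$ is unbounded. For Euclidean distances, every fixed $D\ge2$ and every sufficiently small constant $\epsilon$, we prove the following. The constants $c_D,C_D>0$ depend only on $D$.

1. It is NP-hard to obtain any approximation factor below $\sqrt3$ with $(1-\epsilon)k_i$ points per group, even if every quota is at least $c_D\epsilon^{-(D+1)}$.
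2. If every quota is at least $C_D\epsilon^{-(D+1)}$, a deterministic polynomial time algorithm returns $(1-\epsilon)k_i$ points per group with no loss in diversity.
3. For every $m\ge3$, quotas of order $\min\{m,1/\epsilon\}\cdot\epsilon^{-D}$ are sufficient, and in the worst case necessary, to turn a distribution that is fair in expectation into a single set with $(1-\epsilon)k_i$ points per group, while losing a factor below $\sqrt3$ in diversity. This result is unconditional.

The same results hold for the $\ell_1$ and $\ell_\infty$ norms with $2$ in place of $\sqrt3$.

## 1 Introduction

Max-Min diversification summarizes a data set by a sample in which no two points are close. In the fair version, due to Moumoulidou et al. [17], the data is divided into $m$ groups and the sample must contain $k_i$ points from group $i$. For instance, a chain may want well-spread store locations, with a prescribed number for each of its franchisees. Here the dimension is two, but there may be very many groups.

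Addanki et al. [1] showed that low dimension helps a great deal if the quotas may be missed slightly. For constant dimension $D$ and constant $m$, they obtain a $(1+\epsilon)$-approximation with $(1-\epsilon)k_i$ points per group. In general metrics, they show that no factor below 2 is possible under such a relaxation unless P = NP. Their Euclidean algorithm searches exhaustively inside cubes whose side is proportional to $m/\epsilon$, so its running time is exponential in a polynomial of $m$.

The same paper suggests a way to handle many groups. For general metrics, it finds a distribution that meets the quotas in expectation. It then gives up some diversity to get concentration, which works once $k_i=\Omega(\epsilon^{-2}\log m)$. We ask how large the quotas must be if one wants to keep the near-optimal diversity available in $\mathbb R^D$. For fixed $D\ge2$, and assuming P ≠ NP, the answer is $\Theta(\epsilon^{-(D+1)})$. The factor $\log m$ disappears, but the exponent exceeds the Chernoff exponent 2 already in the plane.

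### 1.1 Related Work

With exact quotas in general metrics, the factor $3m-1$ of [17] was improved to $m+1$ in [1], and to $O(m/\sqrt{\log m})$ when $\sum_ik_i\le m$ by Adriaens and Tatti [2]. Mahabadi et al. [15] obtain factor 6 in time $f(m)\,\mathrm{poly}(n)$. Ansari et al. [5] obtain factor 4 for constant $m$ and factor 2 for $m=2$. Mestre et al. [16] obtain factor 4 in time exponential in $\sum_i k_i$, using independent transversals.

With relaxed quotas and $k_i=\Omega(\epsilon^{-2}\log m)$, Mestre et al. [16] improve the factor 6 of [1] to 2. Kurkure et al. [14] give faster algorithms in $\mathbb R^D$. Their factor is $2+\epsilon$ when the relaxed quotas hold in expectation, and $6+\epsilon$ when large relaxed quotas must hold with high probability. To our knowledge, no polynomial time algorithm with a factor below 2 was known for $D\ge2$ and unbounded $m$.

We also know of no earlier lower bound in fixed dimension for constant $\epsilon$ and quotas much larger than $1/\epsilon$. The reduction in [1] uses general metrics. Hardness for exact quotas, as for systems of distant representatives [10], carries over directly only while $k_i<1/\epsilon$, where the relaxation has no effect. For the related problem of fair matching, a recent preprint [18] achieves logarithmic additive loss per color. In our problem the additive loss is polynomial in the quota.

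We use several classical tools: the shifting technique [11], Chan's family of shifted grids [7], Beck–Fiala rounding [6, 8, 13], and counting by canonical paths [12].

### 1.2 Our Results

Let $\rho=\sqrt3$ for the Euclidean norm, and $\rho=2$ for the $\ell_1$ and $\ell_\infty$ norms. Fix $D\ge2$ and a sufficiently small $\epsilon>0$.

1. **Small quotas.** In Section 3.3 we show that any factor below $\rho$ with $(1-\epsilon)k_i$ points per group is NP-hard, with $m$ unbounded and all quotas equal to a constant $K=\Omega_D(\epsilon^{-(D+1)})$.
2. **Large quotas.** In Section 4.2 we achieve optimal diversity with $(1-\epsilon)k_i$ points per group in polynomial time, for any $m$, once all quotas exceed $O_D(\epsilon^{-(D+1)})$.
3. **Expected fairness.** In Sections 3.2 and 4.3 we show that, for $m\ge3$ and factors below $\rho$, the threshold for converting expected fairness into a single nearly fair set is $\Theta_D(\min\{m,1/\epsilon\}\,\epsilon^{-D})$.

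Section 5 shows that the factor $\rho$ in the third result is best possible for $\ell_1$ and $\ell_\infty$. For the Euclidean norm we prove this only for distributions with two outcomes and quotas above $O(\epsilon^{-2})$.

The exponent $D+1$ arises as follows. We build a block of side about $1/\epsilon$ with two well-separated states. Any substantial mixture of the states must leave a wall of empty sites, which costs an $\epsilon$ fraction of the block. One group forbids this cost, so the block behaves like a Boolean variable. Other groups read the variable through about $\epsilon^{-D}$ points. They notice the loss of these points as long as $\epsilon k_i\lesssim\epsilon^{-D}$.

## 2 Background and Preliminaries

### 2.1 Fair Max-Min Diversification

The input is a set $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_m$ of $n$ distinct points in $\mathbb R^D$, divided into disjoint groups, together with quotas $1\le k_i\le|\mathcal X_i|$. The distance $d$ comes from the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. In computational statements, coordinates are rational.

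Let $\operatorname{div}(S)$ be the minimum distance between distinct points of $S$, or $\infty$ if $|S|\le1$. We call $S$ *$\gamma$-separated* if $\operatorname{div}(S)\ge\gamma$, and *$\beta$-fair* if $|S\cap\mathcal X_i|\ge\beta k_i$ for all $i$. Surplus points can always be discarded. We assume $\sum_ik_i\ge2$, and write $\ell^*$ for the largest diversity of a 1-fair set. A set is an *$\alpha$-approximation* if its diversity is at least $\ell^*/\alpha$.

**Definition 1.** A *lottery of diversity $\gamma$* is a distribution over $\gamma$-separated sets $S\subseteq\mathcal X$ with $\mathbb E|S\cap\mathcal X_i|\ge k_i$ for all $i$.

This is the notion of expected fairness used in [1].

### 2.2 Rounding with Bounded Columns

The next lemma is a standard form of Beck–Fiala rounding [6, 8, 13]. We include the proof for completeness.

**Lemma 1.** *For each $t$ in a finite index set, let $A_t\subset\mathbb R^m_{\ge0}$ be a finite family of vectors of $\ell_1$ norm at most $\Delta$, equipped with a distribution of mean $\mu_t$. In polynomial time one can choose $a_t\in A_t$ such that $\|\sum_ta_t-\sum_t\mu_t\|_\infty\le2\Delta$.*

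*Proof.* Let $z_{t,a}$ be the probability of $a\in A_t$. A variable is *floating* if it lies in $(0,1)$. All other variables are frozen permanently.

Suppose $F>0$ variables float. A family with a floating variable has at least two, so there are at most $F/2$ such families. Call coordinate $i$ *large* if the sum of $a_i$ over the floating pairs $(t,a)$ exceeds $2\Delta$. Fewer than $F/2$ coordinates are large.

Impose $\sum_az_{t,a}=1$ for these families, and keep $\sum_{t,a}z_{t,a}a_i$ at its initial value for each large $i$. These are fewer than $F$ equations, so a vertex of their solution set in $[0,1]^F$ freezes another variable. Move to such a vertex and repeat.

A coordinate that is not large never becomes large again. From the moment it is not large, its total changes by at most $2\Delta$. ∎

## 3 Small Quotas

In this section we construct a rigid block and derive both lower bounds from it. Throughout, $D\ge2$ and $q=D-1$.

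### 3.1 A Rigid Block

**The lattice.** For $j\ge0$, let $f_j=e_{1+(j\bmod q)}\in\mathbb Z^q$ and $c_j=\frac12(f_0+\dots+f_{j-1})$. A *site* is a pair $(u,j)\in\mathbb Z^q\times\mathbb Z_{\ge0}$, and we call $j$ its time. There is an *arc* $(u,j)\to(u',j+1)$ whenever $u'-u\in\{0,f_j\}$.

Fix $w\in(1,\rho]$. Let $h=1$ for $\ell_1$, $h=3/2$ for $\ell_2$, and $h=2$ for $\ell_\infty$. Each site has a *low* and a *high* point in $\mathbb R^D$:
$$\mathrm{lo}(u,j)=\big(w(u-c_j),\,hj\big),\qquad \mathrm{hi}(u,j)=\big(w(u-c_j),\,hj+1\big).$$
In the Euclidean plane with $w=\sqrt3$, these are the two color classes of the honeycomb lattice.

**Lemma 2.** *All these points are distinct. The low points are $w$-separated, and so are the high points. The two points of a site are at distance 1. For every arc $s\to s'$ we have $d(\mathrm{hi}(s),\mathrm{lo}(s'))\le1$.*

*Proof.* The horizontal offset from $(u,j)$ to $(u',j+1)$ is $w(u'-u-f_j/2)$. It always has a coordinate of absolute value at least $w/2$, and for an arc it equals $\pm wf_j/2$.

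Two low points of equal time are at distance at least $w$. If their times differ by one, the distance is at least $\|(w/2,h)\|\ge w$. If their times differ by more, it is at least $2h\ge w$. The high points are a translate of the low points.

Along an arc, the distance in question is $\|(w/2,h-1)\|\le1$. Finally, a high and a low point have equal last coordinates only in the $\ell_1$ case with consecutive times. Their horizontal offset is then nonzero. ∎

**Routes.** Fix an integer $L\ge1$, and let
$$U=\{1,3,\dots,2L-1\}^q,\qquad V=\{2L+1,2L+3,\dots,4L-1\}^q,\qquad N=|U|=|V|=L^{D-1}.$$
A *round* consists of the $q$ steps from time $rq$ to time $(r+1)q$. In each round, a directed path has one opportunity to increase each coordinate, beginning with the first.

For $(u,v)\in U\times V$, the *route* from $u$ to $v$ is the following directed path.

1. Start at $(u,0)$ and stay at $u$ for $L$ rounds.
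2. Perform $q$ phases of $4L$ rounds each. In phase $t$, increase coordinate $t$ at every opportunity until it equals $v_t$, and change no other coordinate. This ends at $(v,J)$, where $J=q(L+4qL)$.
3. Stay at $v$ for $L$ rounds.

The *core* is the set of all sites on routes. Let $H$ be its size.

**Lemma 3.** *We have $L^D\le H\le16D^2L^D$. Every site lies on at most $2N$ routes.*

*Proof.* The first stage alone contains at least $NL=L^D$ sites. There are $qL(4q+2)+1\le4D^2L$ times in total. At each time, one coordinate takes at most $4L$ values over all routes, and every other coordinate takes $L$ values. This gives the upper bound on $H$.

A site in the first or last stage lies on $N$ routes. Consider a site $(y,j)$ in phase $t$. Let $a$ be the number of opportunities to increase coordinate $t$ that this phase has offered by time $j$. The route from $u$ to $v$ contains the site only if
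$$v_l=y_l\ \ (l<t),\qquad u_l=y_l\ \ (l>t),\qquad \min(u_t+a,\,v_t)=y_t .$$
The last equation fixes $u_t$ or $v_t$, so it has at most $2L$ solutions. The remaining free coordinates give $L^{q-1}$ choices. ∎

**Sensors.** For $u\in U$, $v\in V$ and $0\le r<L$, define

- the *positive sensor* $\mathrm{hi}(u-e_1,\,rq)$, with column $u$ and index $r$;
- the *negative sensor* $\mathrm{lo}(v+e_1,\,J+rq+1)$, with column $v$ and index $r$.

Their sites are joined to the core by the arcs $(u-e_1,rq)\to(u,rq+1)$ and $(v,J+rq)\to(v+e_1,J+rq+1)$. They are not core sites, because their first coordinate is even at a time when all routes have odd coordinates. There are $L^D$ sensors of each sign.

A *block* consists of both points of every core site, together with the sensors. Its *positive state* is the set of high core points and positive sensors. Its *negative state* is the set of low core points and negative sensors. By Lemma 2, both states are $w$-separated. Each contains $H$ core points.

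**Lemma 4 (Rigidity).** *Let $S$ be a subset of a block with $\operatorname{div}(S)>1$. Let $z$ be the number of core sites with no point in $S$. Let $a^+$ and $a^-$ be the numbers of columns in which $S$ has a positive and a negative sensor, respectively. Then $S$ has exactly $H-z$ core points, and*
$$a^+a^-\le2Nz.$$

*Proof.* By Lemma 2, $S$ has at most one point per site, which gives the first claim.

Suppose $S$ has a positive sensor in column $u$ and a negative sensor in column $v$. Their sites are joined by a directed path whose interior lies on the route from $u$ to $v$. The set $S$ contains the high point of the first site and the low point of the last. If no site on this path were empty, some arc $s\to s'$ would have $\mathrm{hi}(s),\mathrm{lo}(s')\in S$, contradicting Lemma 2.

Hence $a^+a^-$ different routes contain an empty site. By Lemma 3, each empty site lies on at most $2N$ of them. ∎

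In the instances below, blocks are translated to be at distance at least 2 from one another. A *padding point* is a point at distance at least 2 from all other points.

### 3.2 A Gap for Expected Fairness

**Theorem 1.** *Let $D\ge2$, $m\ge3$ and $0<\epsilon\le1/(2000D^2)$. There is an instance in $\mathbb R^D$ with $m$ groups and all quotas equal to some*
$$K=\Omega_D\big(\min\{m,1/\epsilon\}\,\epsilon^{-D}\big)$$
*that has a lottery of diversity $\rho$ with two outcomes, but in which every $(1-\epsilon)$-fair set has diversity at most 1.*

*Proof.* Let $w=\rho$, and let $L$ be the largest even integer that is at most $1/(1000D^2\epsilon)$. Take $T=\min\{\lfloor(m-1)/2\rfloor,L\}$ blocks and set $K=TH$. Since $K\ge TL^D$, the quota is as large as claimed.

One group consists of the core points of all blocks. For each block and each sign, one group consists of the $L^D$ sensors of that sign and $K-L^D/2$ padding points. Any remaining groups consist of $K$ padding points each.

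The lottery takes all padding points and tosses one fair coin to choose a common state for the blocks. Every group receives $K$ points in expectation.

Now let $\operatorname{div}(S)>1$. If some sensor group has fewer than $L^D/4$ sensors in $S$, it misses its quota by more than $L^D/4\ge TN/4$. Otherwise $a^+,a^-\ge N/4$ in every block. Lemma 4 then gives $z\ge N/32$ in every block, so the core group misses its quota by at least $TN/32$.

By Lemma 3, $K\le16D^2L\cdot TN$. In both cases, some group therefore loses at least a $1/(512D^2L)$ fraction of its quota. This fraction exceeds $\epsilon$. ∎

### 3.3 Hardness of Approximation

A *3CNF-5 formula* has three distinct variables in each clause, and each variable occurs in exactly five clauses. Feige [9] showed that, for an absolute constant $\eta\in(0,1)$, it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.

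**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all constants $D\ge2$, $1\le\alpha<\rho$ and $0<\epsilon\le c/D^2$, there is an integer*
$$K\ge\Big(\frac{c}{D^2\epsilon}\Big)^{D+1}$$
*such that, for instances in $\mathbb R^D$ with unboundedly many groups and all quotas equal to $K$, it is NP-hard to distinguish between:*

- *$\ell^*>\alpha$;*
- *every $(1-\epsilon)$-fair set has diversity at most 1.*

*In particular, finding a $(1-\epsilon)$-fair $\alpha$-approximation is NP-hard on these instances.*

*Proof.* Let $c=\eta/24000$, and let $L$ be the largest multiple of 5 that is at most $\eta/(4800D^2\epsilon)$. Then $L\ge c/(D^2\epsilon)$. Choose a rational $w\in(\alpha,\rho]$ and set
$$K=LH,\qquad b=L^D/5,\qquad A=\eta L^D/300 .$$
By Lemma 3, $K\ge L^{D+1}$ and $\epsilon K\le A$.

**Construction.** Given a 3CNF-5 formula with $\nu$ variables and $5\nu/3$ clauses, number the occurrences of each variable $0,\dots,4$. Make $L$ copies of the formula, and create one block for each variable in each copy. There are two kinds of groups.

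- For each variable, one group contains the core points of its $L$ blocks.
- For each clause in each copy, one group contains $K-b$ padding points and $b$ sensors per literal. If a literal is occurrence $o$ of its variable, its sensors are those of the variable's block in this copy that have the literal's sign and index $r\equiv o\pmod5$.

Delete the unassigned sensors. The groups are disjoint, and the instance has $O(\nu)$ points.

**Completeness.** Given a satisfying assignment, take the high core points of the true variables and the low core points of the false variables. For each clause group, take its padding and the $b$ sensors of one true literal. Every group receives exactly $K$ points, and in each block we use a subset of one state. Hence $\ell^*\ge w>\alpha$.

**Soundness.** Suppose $\operatorname{div}(S)>1$ and $S$ has at least $K-A$ points in every group. The variable groups show that at most $\nu A$ core sites are empty. Fix a copy of the formula whose blocks have at most $\nu A/L$ empty core sites in total.

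Set a variable to true exactly when $a^+\ge N/6$ in its block in this copy. Call the variable *torn* if both $a^+\ge N/6$ and $a^-\ge N/6$. By Lemma 4, the block of a torn variable has at least $N/72$ empty sites. So the number of torn variables is at most
$$\frac{72\,\nu A}{LN}=0.24\,\eta\nu .$$

Each clause group has at least $b-A\ge b/2$ sensors in $S$, so one of its literals supplies at least $b/6$. A column holds $L/5$ sensors of this literal, so the selected ones occupy at least $N/6$ columns. If the literal is positive, it is true. If it is negative, it is true unless its variable is torn.

Every violated clause thus contains a torn variable, and at most $1.2\,\eta\nu<\eta\cdot5\nu/3$ clauses are violated. Since $\epsilon K\le A$, a formula of the second kind in Feige's theorem admits no $(1-\epsilon)$-fair set of diversity greater than 1. ∎

## 4 Large Quotas

In this section we match both lower bounds. The algorithm of [1] cuts space along one random grid and takes a union bound over the groups, which is why its cubes grow with $m$. We instead solve a linear program first. We then assemble the cut from many choices of bounded size, which Lemma 1 can balance for all groups at once.

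### 4.1 A Local Linear Program

Fix $\epsilon\in(0,1)$ and a guess $\gamma$ for the diversity, and rescale so that $\gamma=1$. Two distinct points *conflict* if their distance is less than 1. Set
$$R=\lceil(D+1)/\epsilon\rceil,\qquad W=2R(D+1),\qquad \Delta=(DW)^D\le(12D^3/\epsilon)^D .$$
A *cell* is a set $y+[0,1)^D$ with $y\in\mathbb Z^D$. For $j\in\{0,\dots,D\}$, the *boxes* of grid $j$ are the sets $2Rj\mathbf 1+Wy+[0,W)^D$ with $y\in\mathbb Z^D$. Each point lies in exactly $D+1$ boxes. We ignore boxes that contain no input point.

A cell splits into $D^D$ half-open cubes of side $1/D$, and any two points in one such cube conflict. So a 1-separated set has at most $D^D$ points per cell and at most $\Delta$ points per box.

**Local LP.** Write $x(Y)=\sum_{p\in Y}x_p$. We call $x\in[0,1]^{\mathcal X}$ *locally feasible* if:

1. $x(\mathcal X_i)\ge k_i$ for every $i$;
2. for every box $B$, there is a distribution $\pi_B$ over the 1-separated subsets of $\mathcal X\cap B$ that includes each $p\in\mathcal X\cap B$ with probability $x_p$.

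This is a linear program of size $n^{O(\Delta)}$. The marginals of any lottery of diversity 1 are locally feasible. Condition 2 implies that every cell has $x$-mass at most $D^D$.

**Lemma 5.** *Let $\Delta'=2D^{D+1}W^{D-1}$, so that $\Delta'\le\Delta$. Given a locally feasible $x$, one can find in polynomial time a set $Y\subseteq\mathcal X$ such that every component of the conflict graph on $Y$ lies in a box, and*
$$x(Y\cap\mathcal X_i)\ge(1-\epsilon)k_i-2\Delta'\quad\text{for all }i.$$

*Proof.* For a box $B$ with lowest corner $b$ and a point in cell $y$, define the *depth* of the point in $B$ as
$$\min_l\ \min(y_l-b_l,\ b_l+W-1-y_l).$$
It is nonnegative exactly for points of $B$. The depths of two conflicting points differ by at most 1.

For $0\le r<R$, *shell $r$* of $B$ is the set of input points of depth $r$. It occupies at most $2DW^{D-1}$ cells, so its $x$-mass is at most $\Delta'$. Associate with each shell its vector of $x$-masses by group, and give the shells of each box the uniform distribution. The means sum to at most $(D+1)\,x(\mathcal X_i)/R\le\epsilon\,x(\mathcal X_i)$ in coordinate $i$.

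Use Lemma 1 to choose one shell $r_B$ per box, and let $Y$ be what remains after deleting these shells. Group $i$ loses mass at most $\epsilon\,x(\mathcal X_i)+2\Delta'$, as required.

Now consider $p\in Y$ in cell $y$. For each coordinate $l$, exactly one $j\in\{0,\dots,D\}$ has $y_l-2Rj\in\{-R,\dots,R-1\}$ modulo $W$. There are $D+1$ grids and only $D$ coordinates, so $p$ has depth at least $R$ in some box $B$. A conflict path in $Y$ that starts at $p$ never reaches depth $r_B<R$. It therefore stays in $B$. ∎

### 4.2 Optimal Diversity with $(1-\epsilon)$ Fairness

**Lemma 6.** *Given a locally feasible $x$ and its distributions $\pi_B$, one can find, in time polynomial in their size, a 1-separated set $S$ with $|S\cap\mathcal X_i|\ge(1-\epsilon)k_i-4\Delta$ for all $i$.*

*Proof.* Compute $Y$ by Lemma 5. For each component $C$, take a box $B\supseteq C$ and restrict $\pi_B$ to $C$. This gives a distribution over 1-separated subsets of $C$ with marginals $x$.

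The vectors of group counts of these subsets have $\ell_1$ norm at most $\Delta$. Lemma 1 picks one subset per component and loses at most $2\Delta$ more in each group. Different components do not conflict, so the union of the chosen subsets is 1-separated. ∎

**Theorem 3.** *For any number of groups and any $\epsilon,\delta\in(0,1)$, deterministic algorithms find a set $S$ with*
$$|S\cap\mathcal X_i|\ge(1-\epsilon)k_i-5\Delta\quad\text{for all }i,$$
*and with either*

- *$\operatorname{div}(S)\ge\ell^*$, in time $n^{O(\Delta)}$; or*
- *$\operatorname{div}(S)\ge(1-\delta)\ell^*$, in time $(2/\delta)^{O(D\Delta)}\,\mathrm{poly}(n)$.*

*Running them with $\epsilon/2$ gives a $(1-\epsilon)$-fair set whenever every quota is at least $10\,(24D^3)^D\epsilon^{-(D+1)}$.*

*Proof.* For the first algorithm, solve the local LP for every pairwise distance $\gamma$, and apply Lemma 6 to the largest feasible one. An optimal solution shows that $\gamma=\ell^*$ is feasible.

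For the second algorithm and a guess $\gamma$, round every point down to a grid of spacing $\delta\gamma/(4D)$. Call the result its *location*. Each point moves by at most $\delta\gamma/4$, so a $\gamma$-separated set maps injectively to a $(1-\delta/2)\gamma$-separated set of locations.

For a location $g$, let $\mathcal X^g$ be the set of its points and let $\bar x_g=x(\mathcal X^g)$. Impose condition 1 on $x$, and condition 2 on $\bar x$ at scale $(1-\delta/2)\gamma$. This LP is feasible for $\gamma=\ell^*$, and again we use the largest feasible guess. A box has at most $(5/\delta)^D\Delta$ locations, and hence $(2/\delta)^{O(D\Delta)}$ subsets of size at most $\Delta$. This gives the running time.

Discard the locations with $\bar x_g=0$. Give every other location the vector $v_g=\big(x(\mathcal X^g\cap\mathcal X_i)/\bar x_g\big)_i$. The proofs of Lemmas 5 and 6 use only that each point contributes a nonnegative vector of $\ell_1$ norm 1 to the group counts. They therefore yield a $(1-\delta/2)\gamma$-separated set of locations whose vectors sum to at least $(1-\epsilon)k_i-4\Delta$ in coordinate $i$.

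A final application of Lemma 1 picks one point at each chosen location and loses at most $2\le\Delta$ more per group. The chosen points are $(1-\delta)\gamma$-separated. ∎

Theorems 2 and 3 also determine the best additive loss for equal quotas.

**Corollary 1.** *Fix $D\ge2$ and $1\le\alpha<\rho$. Let all quotas equal a constant $K\ge2$, with $m$ unbounded. Optimal diversity with $K-O_D(K^{D/(D+1)})$ points per group is achievable in polynomial time. For some $c_D>0$ and infinitely many $K$, finding an $\alpha$-approximation with $K-c_DK^{D/(D+1)}$ points per group is NP-hard.*

*Proof.* For the first claim, take $\epsilon=K^{-1/(D+1)}$ in Theorem 3. For the second, the reduction in Theorem 2 works for every positive multiple $L$ of 5. It rules out loss $\eta L^D/300$, with $L^{D+1}\le K\le16D^2L^{D+1}$. ∎

### 4.3 From Expected Fairness to $(1-\epsilon)$ Fairness

**Theorem 4.** *Let $D\ge2$ and $\epsilon\in(0,1)$. If an instance has a lottery of diversity $\gamma$, then it has a $\gamma$-separated set $S$ with*
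$$|S\cap\mathcal X_i|\ge(1-\epsilon)k_i-O_D\big(\min\{m,1/\epsilon\}\,\epsilon^{-(D-1)}\big)\quad\text{for all }i.$$
*Hence, for a suitable constant $C_D$, it has a $(1-\epsilon)$-fair $\gamma$-separated set if every quota is at least $C_D\min\{m,1/\epsilon\}\,\epsilon^{-D}$.*

*Proof.* Rescale so that $\gamma=1$. The marginals of the lottery are locally feasible, so Lemma 6 gives additive loss $O_D(\epsilon^{-D})$. It remains to obtain additive loss $O_D(m\epsilon^{-(D-1)})$.

We maintain disjoint *pieces* with no conflicts between them. Each piece carries a distribution over its 1-separated subsets. Initially the pieces are the components from Lemma 5, with the distributions from the proof of Lemma 6. Each lies in a cube of $s^D$ cells, where $s\in[W,2W]$ is one less than a power of 2. We repeat two steps.

1. Change the distributions, keeping the $m$ expected group totals fixed, so that all but at most $m$ pieces become deterministic. A basic solution achieves this, since its number of positive variables is at most the number of pieces plus $m$. Add the outcomes of the deterministic pieces to $S$ and remove those pieces.
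2. In each remaining piece, delete the points in the $D$ middle slabs of cells of its cube. This splits the piece into at most $2^D$ non-conflicting pieces, in cubes of side $(s-1)/2$. Give them the restricted distributions, and replace $s$ by $(s-1)/2$.

Step 2 deletes expected mass at most $mD^{D+1}s^{D-1}$. The process ends when $s=0$. Since $D\ge2$, these losses decrease geometrically and sum to at most $2mD^{D+1}(2W)^{D-1}$. Lemma 5 contributes a further $2\Delta'=O_D(\epsilon^{-(D-1)})$.

The last claim follows by using $\epsilon/2$ in place of $\epsilon$. ∎

## 5 The Range of the Approximation Factor

In this section we examine whether the factor $\rho$ in Theorem 1 can be raised. The first statement is a direct consequence of the theorem of Aharoni and Haxell [4], which has the following graph form [3].

> Let the vertices of a graph be partitioned into classes. Suppose that, for every set $I$ of classes, the subgraph induced by their union has an independent set that cannot be dominated by fewer than $|I|$ vertices of that subgraph. Then some independent set meets every class.

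**Proposition 1.** *In any metric, an instance with a lottery of diversity $\gamma$ has a 1-fair set of diversity at least $\gamma/2$.*

*Proof.* For each $i$, make $k_i$ classes, each a copy of $\mathcal X_i$. Join two vertices if their points are at distance less than $\gamma/2$. In particular, copies of the same point are adjacent.

Given a set $I$ of classes, some outcome of the lottery has at least $|I|$ points in the groups that $I$ involves. Take one copy of each such point from the classes in $I$. These copies are independent, and by the triangle inequality no vertex dominates two of them. The theorem now gives the required set. ∎

So the factor 2 in Theorem 1 is optimal for $\ell_1$ and $\ell_\infty$. The next statement shows that a Euclidean example with a gap above $\sqrt3$ and quotas much larger than $\epsilon^{-2}$ would need more than two outcomes.

**Proposition 2.** *Let $\epsilon\in(0,1)$. In Euclidean space of any dimension, an instance with a two-outcome lottery of diversity $\gamma$ has a $(\gamma/\sqrt3)$-separated set with at least $(1-\epsilon)k_i-O(1/\epsilon)$ points in each group $i$.*

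*Proof.* Rescale so that $\gamma=\sqrt3$. Let $P,Q$ be the outcomes and $x$ the marginals. Three vectors of norm less than 1 satisfy
$$\sum_{i<j}\|a_i-a_j\|^2\le3\sum_i\|a_i\|^2<9,$$
so they are not $\sqrt3$-separated. Hence the graph on $P\cup Q$ that joins points at distance less than 1 has maximum degree 2. Its components are paths and cycles.

Let $r=\lceil1/\epsilon\rceil$. Split each component into segments of $r$ consecutive vertices and one shorter remainder. Use Lemma 1, with the uniform distribution on each full segment, to delete one vertex per full segment. Group $i$ loses $x$-mass at most $\epsilon\,x(\mathcal X_i)+2$.

Each remaining component has fewer than $3r$ vertices. Use Lemma 1 again to choose its intersection with $P$ or with $Q$. This loses at most $6r$ more per group. ∎

## 6 Conclusion

In every fixed dimension $D\ge2$, and assuming P ≠ NP, quotas of order $\epsilon^{-(D+1)}$ are necessary and sufficient to extend the bi-criteria guarantee of Addanki et al. to an unbounded number of groups. The order of this threshold is the same for optimal diversity and for every Euclidean approximation factor below $\sqrt3$.

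We have not determined the Euclidean threshold for factors between $\sqrt3$ and 2. Proposition 2 suggests that its exponent no longer depends on the dimension there. Our upper and lower bounds also differ by a factor $D^{O(D)}$, which matters when the dimension grows.
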